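# The Evaluation Complexity of Nonconvex Piecewise Linear Compositions: Sampling Manifolds versus Searching Them All

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations of an expensive smooth map $F:\mathbb R^n\to\mathbb R^p$ are needed to find a $(\delta,\epsilon)$-Goldstein stationary point of $h\circ F$ when $h$ is nonconvex and piecewise linear. Normalize the Lipschitz constants and the initial gap to one, and let a randomized algorithm sample the active pieces of $h$ at polynomially many points. For $\delta\le c\epsilon n^{-3/2}$, the optimal number of values of $F$ is $n^{3/4}\delta^{-1/2}\epsilon^{-3/2}$. With Jacobians, and for $\delta\le c\epsilon n^{-1/2}$, the optimal number of evaluations is $n^{1/4}\delta^{-1/2}\epsilon^{-3/2}$. Both statements hold up to a factor $O(\sqrt{\log(1/\delta)})$, provided that $\log(1/\delta)\le c\min\{\sqrt n,\epsilon^{-2/3}\}$. The lower bounds use $p=2n$.

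In contrast, $O(\epsilon^{-2}+\log\log(1/\delta))$ Jacobians suffice when models of $h\circ F$ can be minimized globally. The gap persists when $h$ is given as an explicit circuit. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm needs only $\mathrm{poly}(n,p,1/\epsilon)\,\delta^{-1/2+\eta}$ evaluations, for any $\eta>0$.

## 1 Introduction

We consider the minimization over $\mathbb R^n$ of
$$f(x)\triangleq h(F(x)),\tag{1}$$
where $F$ is smooth and costly to evaluate, and $h$ is inexpensive, piecewise linear, and possibly nonconvex. An additive smooth term can be treated as one more component of $F$.

Khan, Larson, and Wild [13] developed a manifold sampling method for (1), which combines models of $F$ with the linear pieces of $h$ found by sampling. They proved that its cluster points are Clarke stationary and left convergence rates open. They named the nonconvexity of $h$ as the obstacle, suspected that deterministic rates require every manifold in the trust region, and suggested looking for probabilistic rates.

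We determine the best probabilistic rate for small $\delta$, up to a logarithmic factor. We also show that it is far worse than the rate available to a method that searches all manifolds, and that the difference is computational. With all problem constants equal to one, the numbers of evaluations of $F$ are as follows.

| Access to $h$ | Values of $F$ only | Values and Jacobians |
|---|---|---|
| Polynomially many samples (Theorems 4.1 and 5.1) | $\tilde\Theta(n^{3/4}\delta^{-1/2}\epsilon^{-3/2})$ | $\tilde\Theta(n^{1/4}\delta^{-1/2}\epsilon^{-3/2})$ |
| Global minimization of models (Theorem 4.2) | $O(n(\epsilon^{-2}+\log\log\delta^{-1}))$ | $O(\epsilon^{-2}+\log\log\delta^{-1})$ |

The first row holds in the ranges given in the abstract, with $p=2n$ for the lower bounds. Those bounds apply to all randomized algorithms. When $h$ is convex, the second row requires only convex subproblems. For nonconvex $h$, a formula for $h$ does not give efficient access to the second row: Theorem 5.2 shows that a polynomial-time algorithm cannot improve the exponent of $\delta$, uniformly in the size of the formula, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

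Complexity bounds for convex $h$ appear in [4, 10, 11]. Manifold sampling was extended to piecewise smooth $h$ in [20], and a variant that minimizes composite models globally appears in [19]. Their convergence guarantees are asymptotic. For nonconvex $h$ with a computable proximal map, Yao, Lin, and Yang [26] obtain $O(\delta^{-1}\epsilon^{-2})$ iterations for a different, chain-rule notion of stationarity.

For Goldstein stationarity of (1), the best earlier bounds we know ignore the composition. They are $O(\delta^{-1}\epsilon^{-3})$ subgradients [5, 27] and $O(n\delta^{-1}\epsilon^{-3})$ values [17]. Theorem 4.1 improves both in its range. Kornowski [14] proved the first bound optimal for zero-respecting black-box algorithms when $\delta\gtrsim\epsilon$, and Xia and Yuan [25] proved black-box lower bounds for function values. Deterministic black-box algorithms need exponentially many queries [6, 15]. These lower bounds do not distinguish cheap queries to $h$ from expensive queries to $F$.

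Section 2 fixes the setting. Section 3 states two algorithms, and Section 4 analyzes them. Section 5 constructs one family of hard instances and derives both lower bounds from it. Section 6 discusses what remains open.

## 2 Background

Unless stated otherwise, vector norms are Euclidean and matrix norms are operator norms. The closed ball of radius $r$ about $x$ is $\mathcal B(x;r)$. We write $t_+\triangleq\max\{t,0\}$ and $\operatorname{clip}(t;a,b)\triangleq\min\{b,\max\{a,t\}\}$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Generalized derivatives

Let $\partial_{\rm C}f$ be the Clarke subdifferential.

**Definition 1** (from [12, 27]). Let $\partial_\delta f(x)$ be the convex hull of $\bigcup_{y\in\mathcal B(x;\delta)}\partial_{\rm C}f(y)$. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$.

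### 2.2 Problem class and oracles

A *continuous selection* of finitely many functions is a continuous function that agrees with one of them at each point. It is *piecewise linear* if those functions are affine.

**Assumption 1.** The function $h:\mathbb R^p\to\mathbb R$ is piecewise linear and $L_h$-Lipschitz. The map $F$ is differentiable, and $\nabla F:\mathbb R^n\to\mathbb R^{n\times p}$ is bounded by $L_F$ and is $L_{\nabla F}$-Lipschitz. Also, $f(0)-\inf f\le\Delta$.

These positive constants are known to the algorithm. Put
$$G\triangleq L_hL_F,\qquad L\triangleq L_hL_{\nabla F},\qquad A\triangleq\frac{L\Delta}{\epsilon^2},\qquad B\triangleq\frac{\Delta}{\delta\epsilon},$$
so that $\sqrt{AB}=\Delta L^{1/2}\delta^{-1/2}\epsilon^{-3/2}$.

A *sample* of $h$ at any point of $\mathbb R^p$ returns the germ of $h$ there. This includes its value and its essentially active linear pieces.

An *evaluation* returns $F(x)$ in the derivative-free setting and $(F(x),\nabla F(x))$ in the first-order setting. Set $\omega\triangleq n$ in the former and $\omega\triangleq1$ in the latter. For any $x$ and $r>0$, at most $\omega+1$ evaluations give $F(x)$ and a matrix $\nabla M$ with
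$$\|\nabla M-\nabla F(x)\|\le L_{\nabla F}\,r/2.\tag{2}$$
Without derivatives, forward differences with step $r/\sqrt n$ achieve this.

The matching bounds concern the following range, in which $C_*$ is a sufficiently large absolute constant.

**Assumption 2.** We have $A\ge C_*$, $\;B\ge45\,\omega\sqrt n\,A$, and $C_*(\log B)^{3/2}\le G/\epsilon\le B$.

The second condition says that $\delta\le\epsilon/(45\,\omega\sqrt nL)$.

## 3 Algorithmic Framework

### 3.1 Sampling manifolds

As in [13], search directions are built from generators $\nabla M\,a$, where $a$ is the gradient of a piece of $h$. We find the pieces by sampling $h$ at values of the model
$$M(y)\triangleq F(\hat x)+\nabla M^T(y-\hat x).$$
The matrix $\nabla M$ is computed at a second point $\check x$ and is refreshed less often than $F(\hat x)$, as in lazy Newton methods [7]. The steps follow the online-to-nonconvex scheme of [5], applied to a smoothed objective as in [17, 21].

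**Algorithm 1: Lazy randomized manifold sampling**

1. Set $r=\big(\delta\epsilon/(180\,\omega\sqrt nL)\big)^{1/2}$, $R=\lceil36B\rceil$, $S=\lceil(36G/\epsilon)^2\rceil$, and $\varrho=\delta/(2S)$.
2. Set $x^0=\hat x=\check x=0$. Evaluate $F(0)$ and build $\nabla M$ satisfying (2) at $0$.
3. For $t=1,\dots,RS$:
   - If $t\equiv1\pmod S$, reset $s^t=0$.
   - Set $x^t=x^{t-1}+s^t$, and draw $\xi^t$ uniformly from $[x^{t-1},x^t]$.
   - If $\|\xi^t-\hat x\|>r$, set $\hat x=\xi^t$ and evaluate $F(\hat x)$.
   - If $\|\xi^t-\check x\|>\omega r$, set $\check x=\xi^t$ and rebuild $\nabla M$ satisfying (2) at $\check x$.
   - Draw $y^t$ uniformly from $\mathcal B(\xi^t;\delta/2)$. Let $a^t$ be the gradient of an essentially active piece of $h$ at $M(y^t)$, and set $g^t=\nabla M\,a^t$.
   - Let $s^{t+1}$ be the projection of $s^t-\varrho g^t/(2G\sqrt S)$ onto $\mathcal B(0;\varrho)$.
4. Return $x^{jS}$, with $j$ uniform in $\{0,\dots,R-1\}$.

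### 3.2 Searching all manifolds

For a convex penalty $P$, the operation $\operatorname{step}(x,r,P)$ builds $M$ with $\hat x=x$ and with (2) holding at $x$. It returns a point of $\mathcal B(x;r)$ that minimizes $h\circ M+P$ on that ball to within $Lr^2$.

Ekeland's principle is used to analyze such models in [9]. We instead run an iterated variational principle as an algorithm. The accumulated penalties resemble those of Borwein and Preiss [2] and of recursive regularization [1]. Because they are norms, the localization radii shrink quadratically. Define
$$r_k\triangleq2^{-k-4-2^{k+1}}\epsilon/L,\qquad\text{so that}\qquad4Lr_{k-1}^2=2^{-k}\epsilon r_k.\tag{3}$$

**Algorithm 2: Global model minimization**

1. Set $x=0$.
2. Compute $x^+=\operatorname{step}(x,r_0,0)$. If $f(x^+)\le f(x)-Lr_0^2$, set $x=x^+$ and repeat this line. Otherwise set $x^1=x$.
3. For $k=1,2,\dots$: if $r_k\le\delta$, return $x^k$. Otherwise set $x^{k+1}=\operatorname{step}(x^k,r_k,P_k)$, where $P_k(y)\triangleq\sum_{j=1}^k2^{-j}\epsilon\|y-x^j\|$.

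## 4 Analysis of the Algorithms

### 4.1 Preliminaries

For a Lipschitz function $v$, let $\tilde v(x)$ be its average over $\mathcal B(x;\delta/2)$. Then $\tilde v$ is continuously differentiable, and $\nabla\tilde v(x)$ is the average of $\nabla v$ over the same ball.

A piece found at $M(y^t)$ need not be active at any value of $F$. The next lemma shows that the generators are nevertheless accurate on average.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Then $\|g^t\|\le2G$. Conditionally on everything drawn before $y^t$, the mean of $g^t$ is within $\epsilon/18$ of $\nabla\tilde f(\xi^t)$.*

*Proof.* Assumption 2 gives $\delta/2\le r$ and $Lr\le\epsilon\le G$. Hence $\|g^t\|\le G+Lr/2\le2G$.

Let $m=h\circ M$. Distinct affine functions of $y$ agree only on a null set. Thus $g^t=\nabla m(y^t)$ almost surely, and the conditional mean is $\nabla\tilde m(\xi^t)$.

For $y\in\mathcal B(\xi^t;\delta/2)$, the segment $[\hat x,y]$ has length at most $2r$ and lies within $(\omega+1)r$ of $\check x$. By (2),
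$$|f(y)-m(y)|\le L(\omega+\tfrac32)r\cdot2r\le5\omega Lr^2.$$
If $U$ is uniform on the unit sphere, the divergence theorem gives $\nabla\tilde v(x)=(2n/\delta)\,\mathbb E[v(x+\delta U/2)U]$. Also, $\mathbb E|\langle e,U\rangle|\le n^{-1/2}$ for every unit vector $e$. Taking $v=f-m$ bounds the error by $10\omega\sqrt nLr^2/\delta=\epsilon/18$. □

### 4.2 Upper bounds

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Algorithm 1 returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$. It uses $O(BG^2/\epsilon^2)$ samples of $h$ and $O(\omega^{1/2}n^{1/4}\sqrt{AB})$ evaluations of $F$.*

*Proof.* The points $\xi^t$ lie in order on a path of length at most $R\delta/2=O(\Delta/\epsilon)$. The number of evaluations is therefore $O(\omega+\Delta/(\epsilon r))$, which has the stated order.

Fix one round of $S$ iterations, from $x^{jS}$ to $x^{(j+1)S}$, and take sums over this round. For $\|u\|\le\varrho$, expanding $\|s^{t+1}-u\|^2$ and telescoping gives $\sum\langle g^t,s^t-u\rangle\le2\varrho G\sqrt S$. Optimizing over $u$ yields
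$$\sum\langle g^t,s^t\rangle\le-\varrho\Big\|\sum g^t\Big\|+2\varrho G\sqrt S.$$
The choice of $\xi^t$ and Lemma 1 give
$$\mathbb E[\tilde f(x^t)-\tilde f(x^{t-1})]=\mathbb E\langle\nabla\tilde f(\xi^t),s^t\rangle\le\mathbb E\langle g^t,s^t\rangle+\varrho\epsilon/18.$$
Lemma 1 and the orthogonality of martingale differences give
$$\mathbb E\Big\|\sum\big(g^t-\nabla\tilde f(\xi^t)\big)\Big\|\le2G\sqrt S+S\epsilon/18.$$
The vector $v^j\triangleq S^{-1}\sum\nabla\tilde f(\xi^t)$ belongs to $\partial_\delta f(x^{jS})$. Combining the three inequalities,
$$\mathbb E\|v^j\|\le\frac2\delta\,\mathbb E\big[\tilde f(x^{jS})-\tilde f(x^{(j+1)S})\big]+\frac{4G}{\sqrt S}+\frac\epsilon9.$$
Since $\tilde f(0)-\inf\tilde f\le\Delta+G\delta/2\le2\Delta$, the average of the right-hand side over $j$ is at most $\epsilon/3$. Markov's inequality completes the proof. □

Global minimization gives a stronger guarantee with almost no dependence on $\delta$.

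**Theorem 4.2.** *Let Assumption 1 hold, and let $\delta,\epsilon>0$. Algorithm 2 returns a point within distance $\delta$ of some $y$ with $\operatorname{dist}(0,\partial_{\rm C}f(y))\le\epsilon$. The number of evaluations is*
$$O\big(\omega\,[1+A+\log\log(3+B/A)]\big).$$
*Under Assumption 2, it can be implemented deterministically with $B^{O(n)}$ samples of $h$.*

*Proof.* In $\operatorname{step}(x,r,P)$ we have $|f-h\circ M|\le Lr^2$ on the ball. The returned point thus minimizes $f+P$ on the ball to within $3Lr^2$. Line 2 runs at most $1+\Delta/(Lr_0^2)=O(1+A)$ times, and (3) bounds the number of iterations in Line 3.

Let $\mathcal B_0=\mathcal B(x^1;r_0)$. Since $\sum_{k\ge1}r_k<r_0$, every $\mathcal B(x^k;r_k)$ lies in the interior of $\mathcal B_0$. We claim that
$$(f+P_{k-1})(x^k)\le\min_{\mathcal B_0}(f+P_{k-1})+4Lr_{k-1}^2.\tag{4}$$
For $k=1$, this follows from the failed test in Line 2. Suppose that (4) holds, and let $y^k$ minimize $f+P_k$ on $\mathcal B_0$. Comparing $y^k$ with $x^k$ gives
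$$2^{-k}\epsilon\|y^k-x^k\|\le4Lr_{k-1}^2,$$
so $y^k\in\mathcal B(x^k;r_k)$ by (3). The minima of $f+P_k$ on that ball and on $\mathcal B_0$ therefore coincide, which proves (4) for $k+1$.

Each $y^k$ is a local minimizer of $f+P_k$, and $P_k$ is $\epsilon$-Lipschitz. The sum rule gives $\operatorname{dist}(0,\partial_{\rm C}f(y^k))\le\epsilon$. At termination, $\|y^k-x^k\|\le\delta$.

Under Assumption 2, each subproblem has an $O(G)$-Lipschitz objective and radius $r\ge\delta/2$. It is solved by searching a net with $(1+CG/(Lr))^n=B^{O(n)}$ points. □

## 5 Lower Bounds

The hard instances behave like a binary counter. Each increment requires a hidden direction. The function $h$ discloses that direction only when it receives a key, and the keys are small bumps in $F$. The argument has the following parts.

- **Lemma 2** describes the narrow cones that hide the directions.
- **Lemma 3** bounds the constants of the instance.
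- **Lemma 4** shows that later parts of the counter cannot be seen outside their cones.
- **Lemma 5** shows that stationarity occurs only at the end of the count.
- **Lemma 6** rescales the instance to satisfy Assumption 1.

Hiding descent in a narrow cone is an idea from [16]. A different recursive construction is used in [25] to enlarge the gap at a bounded Lipschitz constant.

### 5.1 A family of hard instances

Fix $T=2^J$ with $J\ge1$, and a power of two $q\le T$. The variable is $x=(z_0,\dots,z_{J-1},y)$, with $z_i\in\mathbb R^d$, $y\in\mathbb R^{d'}$, and $d'\ge q$. Each of these spaces carries a polyhedral norm $N$ satisfying
$$N\le\|\cdot\|\le\kappa N.$$
Let $e_k\in\mathbb R^{d'}$ be the coordinate vector with index $k\bmod q$, where indices start at zero.

Consider the complete binary tree with *leaves* $0,\dots,T-1$. Its internal *nodes* are numbered $m=1,\dots,T-1$, so that node $m$ separates leaf $m-1$ from leaf $m$. The *level* $i(m)$ is the largest $i$ such that $2^i$ divides $m$. With $i=i(m)$, the set $I_m$ of leaves below $m$ has halves
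$$I_m^-=\{m-2^i,\dots,m-1\},\qquad I_m^+=\{m,\dots,m+2^i-1\}.$$

Each node has a *direction* $w_m\in\mathbb R^d$ with $N(w_m)=1$. Each leaf has a *key* $b_k\in\mathbb R^{p'}$. Each leaf $k\le T-2$ has a piecewise linear *guide* $\phi_k:\mathbb R^d\times\mathbb R^{p'}\to\mathbb R$.

The $j$th *window* consists of the leaves $jq,\dots,jq+q-1$. Its matrix $Z_j$ satisfies $Z_je_k=b_k$ for these leaves, and its other columns are zero. We require the following, for some $0<\tau\le800$ and $\Lambda\ge1$.

- **(G1)** For each $u$, the function $\phi_k(\cdot,u)$ is a continuous selection of finitely many convex functions $g$. Each is 1-Lipschitz with respect to $N$ and satisfies $|g-N|\le40$.
- **(G2)** Each $\phi_k(z,\cdot)$ is $\tau$-Lipschitz.
- **(G3)** If $\|u-b_k\|\le1/80$, then $\phi_k(z,u)=N(z-20w_{k+1})$.
- **(G4)** Every window has $\|Z_j\|\le\Lambda$.

Choose $\ell\ge C_0\kappa^2\Lambda$, where $C_0$ is a sufficiently large absolute constant. Call level $i$ *high* if $2^i\ge q$. Set
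$$\ell_i\triangleq\begin{cases}\ell\max\{q,2^i/J\}&\text{if $i$ is high},\\ \ell\max\{1,2^i/J\}&\text{otherwise},\end{cases}\qquad D_0\triangleq5\ell,\quad D_{i+1}\triangleq2D_i+2\ell_i.$$
Since $\sum_{i<J}2^{-i}\ell_i\le5\ell$, we have
$$D_i\le10\cdot2^i\ell\quad(i\le J),\qquad D_i\le10J\ell_i\quad(i<J).\tag{5}$$

**The outer function.** For a node $m$ of level $i$, define
$$\nu_m(z)\triangleq\max_{\lambda\in\mathbb R}\{\lambda-3N(z-\lambda w_m)\},\qquad\sigma_m(z)\triangleq\operatorname{clip}\big(3-6\nu_m(z)/\ell_i;-1,1\big).$$
We say that $x$ *reaches* $m$ if $\nu_m(z_i)\ge1$. For a leaf $k$, put
$$E_{\{k\}}\triangleq N(y-\ell e_k)-N(y)+\phi_k(z_{i(k+1)},u)-N(z_{i(k+1)}),$$
omitting the last two terms when $k=T-1$. For a node $m$ of level $i$, put
$$E_{I_m}\triangleq-2\operatorname{clip}(\nu_m(z_i);1,\ell_i)+\max\big\{E_{I_m^-}+D_i\sigma_m(z_i),\;E_{I_m^+}\big\}.\tag{6}$$
Finally, let
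$$H(x,u)\triangleq N(y)+\sum_{i<J}N(z_i)+E_{\{0,\dots,T-1\}}(x,u).$$

**The inner map.** At a high level $i$, all leaves of window $j$ lie in the same half of the same node $m$. Put $c_{j,i}=\ell_iw_m$ if this half is $I_m^+$, and $c_{j,i}=0$ otherwise. Define
$$\mathcal X_j\triangleq\{x:N(y)\le2\ell,\ N(z_i-c_{j,i})\le401\text{ for all high }i\},$$
$$\beta_j(x)\triangleq\Big(1-\frac{16\operatorname{dist}(x,\mathcal X_j)^2}{q^2\ell^2}\Big)_+^2,\qquad K(x)\triangleq\frac1\ell\sum_j\beta_j(x)Z_jy.$$
The unscaled objective is $\bar f(x)\triangleq H(x,K(x))$.

### 5.2 Stationary points of the hard instances

**Lemma 2.** *The function $\nu_m$ is concave, piecewise linear, and 3-Lipschitz with respect to $N$, and $\nu_m(\lambda w_m)=\lambda$. For $t>0$,*
$$N(z)-2\min\{\nu_m(z),t\}+t\ge\tfrac12N(z-tw_m).\tag{7}$$

*Proof.* The first assertions follow from the definition, which is a partial maximum of a concave polyhedral function. Let $\lambda$ attain the maximum, and write $e=N(z-\lambda w_m)$ and $\nu=\lambda-3e$. Then $N(z)\ge\nu+2e$, so the left side of (7) is at least $2e+|\nu-t|$. On the other hand, $N(z-tw_m)\le e+|\lambda-t|\le4e+|\nu-t|$. □

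**Lemma 3.**

1. *The maximum in (6) is attained by its first argument if $\sigma_m(z_i)=1$, and by its second if $\sigma_m(z_i)=-1$.*
2. *We have $\bar f(0)-\inf\bar f\le10T\ell$.*
3. *The function $H$ is piecewise linear, $CJ^{3/2}$-Lipschitz in $x$, and $\tau$-Lipschitz in $u$.*
4. *The closed supports of the $\beta_j$ are disjoint. The Jacobian of $K$ is bounded by $C\kappa\Lambda/\ell$ and is $C\kappa\Lambda/(q\ell^2)$-Lipschitz.*

*Proof.* Every $E_{\{k\}}$ takes values in $[-2\ell,2\ell]$. By induction using (6), the functions $E_I$ with $|I|=2^i$ take values in a common interval of length less than $D_i$. This proves part 1 and, with (5), part 2.

Expanding (6) writes $H$ as a maximum over leaves. Each branch contains at most one guide and is a sum of $J+1$ functions of separate blocks of $x$. Each of these is $O(J)$-Lipschitz by (5). This proves part 3.

Two distinct windows lie in opposite halves of a node of some high level $i$. Their centers at that level differ by $\ell_i\ge q\ell$ in the norm $N$. Since $q\ell>802+q\ell/2$, their supports are disjoint.

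The squared distance to a closed convex set has a 2-Lipschitz gradient. Hence $\nabla\beta_j$ is bounded by $C/(q\ell)$ and is $C/(q\ell)^2$-Lipschitz. On the support of $\beta_j$ we have $\|y\|\le3\kappa q\ell$. The product rule and (G4) give part 4. □

For $0\le s\le T-1$, define $H^s$ by replacing (6) with $E_{I_m}=E_{I_m^-}+D_i-2$ at every node $m>s$. This discards all leaves above $s$, so $H^s$ is determined by $w_1,\dots,w_s$ and $\phi_0,\dots,\phi_s$.

Define $K^s$ by retaining only the windows with $jq\le s$. The functions $\beta_j$ of these windows are determined by $w_1,\dots,w_s$.

**Lemma 4.** *A point in the support of $\beta_j$ reaches every node $m$ for which window $j$ is contained in $I_m^+$. If $x$ reaches no node $m>s$, then $K=K^s$ near $x$, and $H=H^s$ near $(x,u)$ for every $u$.*

*Proof.* In the first statement, $i=i(m)$ is high, and Lemma 2 gives
$$\nu_m(z_i)\ge\ell_i-3(401+q\ell/4)\ge1.$$
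For $j\ge1$ this applies to $m=jq$, which proves the claim about $K$. If $x$ does not reach $m$, then the clipped term in (6) and $\sigma_m$ both equal one near $x$. Lemma 3(1) proves the claim about $H$. □

The next lemma is the central step.

**Lemma 5.** *Every $(\frac12,\frac1{10\kappa})$-stationary point $x$ of $\bar f$ reaches node $T-1$.*

*Proof.* Let $\mathcal O$ be the open unit ball about $x$. Call a nonzero vector $V$ supported in one block *descending* if, at every $x'\in\mathcal O$, the directional derivative of $H(\cdot,K(x'))$ along $V$ is at most $-N(V)/4$.

No descending vector exists. Indeed, Lemma 3 and the choice of $C_0$ give $\tau\|\nabla K\|\le1/(8\kappa)$. A descending $V$ would therefore satisfy $\bar f'(x';V)\le-\|V\|/(8\kappa)$ throughout $\mathcal O$. Every element of $\partial_{1/2}\bar f(x)$ would then have norm at least $1/(8\kappa)$.

We repeatedly use the following bound. If $g$ is convex and $a$-Lipschitz with respect to $N$, if $N(z'-z)\le1$, and if $V=z^*-z$, then
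$$g'(z';V)\le g(z'+V)-g(z')\le g(z^*)-g(z)+2a.\tag{8}$$

*Step 1: a single leaf is selected on $\mathcal O$.* We descend the tree from its root. Suppose that we have arrived at node $m$, and that the maxima (6) at all its proper ancestors select the half containing $I_m$ throughout $\mathcal O$, for every $u$. Write $i=i(m)$, $z=z_i$, and $\nu=\nu_m$.

As a function of block $i$ alone, $H$ is then a continuous selection of functions
$$g-2\operatorname{clip}(\nu;1,\ell_i)+D\sigma_m+\text{constant},\qquad D\in\{0,D_i\},\tag{9}$$
where $g$ is either $N$ or a function from (G1). Each directional derivative of the selection equals that of one of these functions. It therefore suffices to bound their derivatives at the points $z'$ with $\|z'-z\|<1$.

*Case (a): $\nu(z)>4$.* Take $V=\ell_iw_m-z$. Since $\nu(z')>1$, the first two terms of (9) agree near $z'$ with the convex, 7-Lipschitz function $g-2\min\{\nu,\ell_i\}$. By (G1), (7), and (8), their derivative along $V$ is at most $94-N(V)/2$.

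If $\nu(z')>2\ell_i/3$, then $\sigma_m$ is constant near $z'$. Otherwise, (8) applied to $-\nu$ gives
$$\nu'(z';V)\ge\ell_i-\nu(z)-6\ge\ell_i/3-9>0.$$
In both situations, the derivative of $\sigma_m$ is nonpositive. Since $V$ is not descending, $N(z-\ell_iw_m)<376$. It follows that $\sigma_m=-1$ on $\mathcal O$, so $I_m^+$ is selected.

*Case (b): $\nu(z)\le4$.* Then $\nu(z')\le7$, so $\sigma_m=1$ on $\mathcal O$ and $I_m^-$ is selected. Take $V=20w_m-z$. By (8),
$$\nu'(z';V)\ge20-4-6>0.\tag{10}$$
The derivative of (9) is thus at most $g'(z';V)\le122-N(V)$. Since $V$ is not descending, $N(V)<163$, and hence $N(z)<183$.

The descent ends at a leaf $k$. Let $j$ be its window.

*Step 2: the key of this leaf is present on $\mathcal O$.* As a function of $y$, $H$ is now $N(y-\ell e_k)$ plus a constant. Applying (8) with $V=\ell e_k-y$ gives $N(y-\ell e_k)<3$. Together with Step 1, this shows that $\mathcal O\subseteq\mathcal X_j$. For $x'\in\mathcal O$, therefore,
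$$\|K(x')-b_k\|=\|Z_j(y'-\ell e_k)\|/\ell\le\Lambda(3\kappa+1)/\ell\le1/80.$$

*Step 3: the leaf is the last one.* Suppose that $k<T-1$. The descent passed through node $m=k+1$ and selected $I_m^-$, so Case (b) held there.

By Step 2 and (G3), the function $g$ in (9) for this node is $N(\cdot-20w_m)$. With $V=20w_m-z_{i(m)}$, inequalities (8) and (10) bound the derivative by $2-N(V)$. Lemma 2 gives $N(V)\ge(20-4)/3$. Thus $V$ is descending, a contradiction.

Hence $k=T-1$, and Case (a) held at node $T-1$. □

**Lemma 6.** *Suppose that, in addition to $\ell\ge C_0\kappa^2\Lambda$,*
$$q\ell^2\ge C_0\kappa^2\Lambda\tau B/A,\qquad200\kappa T\ell\le B,\qquad G\ge C_0\kappa\epsilon J^{3/2}.\tag{11}$$
*Put $\alpha=20\kappa\delta\epsilon$ and $\mu=2\alpha\tau/L_h$, and define*
$$F(x)\triangleq\Big(\frac{L_F}2x,\ \mu K\Big(\frac x{2\delta}\Big)\Big),\qquad h(\xi,v)\triangleq\alpha H\Big(\frac\xi{\delta L_F},\frac v\mu\Big).$$
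*Then Assumption 1 holds. If $x$ is $(\delta,\epsilon)$-stationary for $h\circ F$, then $x/(2\delta)$ reaches node $T-1$.*

*Proof.* We apply Lemma 3. The function $h$ is $L_h/2$-Lipschitz in $v$, and its constant in $\xi$ is at most $C\kappa\epsilon J^{3/2}/L_F\le L_h/2$.

The Jacobian of the second block of $F$ is bounded by $C\epsilon/L_h\le L_F/2$. Its Lipschitz constant is at most
$$\frac{C\kappa^2\Lambda\tau\epsilon}{L_hq\ell^2\delta}\le L_{\nabla F},$$
because $B/A=\epsilon/(L\delta)$.

Finally, $f(x)=\alpha\bar f(x/(2\delta))$. The gap is thus at most $10\alpha T\ell\le\Delta$, and $\partial_\delta f(x)=10\kappa\epsilon\,\partial_{1/2}\bar f(x/(2\delta))$. Lemma 5 gives the last claim. □

Since the scaling is known, we regard queries to $h$ and $F$ as queries to $H$ and $K$.

### 5.3 Algorithms that sample $h$

We use three standard probability estimates [3, 24].

- **(P1)** For $w$ uniform on $\{\pm d^{-1/2}\}^d$ and a unit vector $v$, we have $\Pr(\langle v,w\rangle\ge t)\le e^{-dt^2/2}$ for $t>0$.
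- **(P2)** For the same $w$ and a convex 1-Lipschitz $g$, we have $\Pr(|g(w)-\mathbb Eg(w)|\ge t)\le Ce^{-cdt^2}$.
- **(P3)** With independent $\mathcal N(0,1/n)$ entries, a vector in $\mathbb R^n$ has norm at most 2, and an $n\times q$ matrix with $q\le n$ has norm at most 3. Each bound fails with probability at most $e^{-n/2}$.

Two devices produce the dependence on $n$. First, the guides hide their directions by clipping to an average, in the spirit of the lower bounds for erroneous oracles in [22]. This makes $\tau$ nearly as small as $n^{-1/2}$. Second, without derivatives, a value of $K$ reveals only one linear combination of about $n$ keys. We add noise to the keys so that, on average, such a combination discloses only a bounded number of them.

**Theorem 5.1.** *Let Assumption 2 hold, let $Q\ge1$, and put $\Gamma\triangleq\log B\cdot\log(QB)$. Suppose that $n\ge C\Gamma$. Consider a randomized algorithm that takes at most $Q$ samples of $h$ and, on every instance of Assumption 1 with $p=2n$, returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$. In the worst case it makes at least*
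$$c\,\omega^{1/2}(n/\Gamma)^{1/4}\sqrt{AB}$$
*evaluations of $F$.*

*Proof. Parameters.* In the first-order setting, take $q=1$. In the derivative-free setting, take the power of two $q\in(n/4,n/2]$. For large absolute constants $C_1$ and $C_2$, set
$$\gamma=\sqrt{C_1\Gamma/n}\le1,\qquad\ell=C_2\sqrt{\gamma B/(qA)},\qquad d=\lfloor n/(2\log_2B)\rfloor.$$
Since $\gamma\ge n^{-1/2}$, Assumption 2 gives $\ell\ge C_2$. Let $T$ be the largest power of two not exceeding $B/(400\ell)$. Then
$$T\ge\frac{\sqrt{qAB/\gamma}}{800C_2}\ge\frac{qA}{800C_2}\ge4q.\tag{12}$$
Put $d'=n-Jd\ge q$ and $p'=n$.

On each space, including the key space, let $N(z)=\max_{v\in\mathcal U}\langle v,z\rangle$. Here $\mathcal U$ is a finite symmetric 1-net of the unit sphere that contains the normalized sign vectors. Thus we may take $\kappa=2$, and normalized sign vectors have $N=1$.

*The random instance.* Draw the $w_m$ uniformly from $\{\pm d^{-1/2}\}^d$, and draw $u_k,\zeta_k\sim\mathcal N(0,I_n/n)$, all independently. With $\theta=1/160$, set $b_k=u_k+\theta\zeta_k$. Define
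$$g_k(z)=N(z-20w_{k+1}),\qquad\bar g(z)=\mathbb E_wN(z-20w),$$
$$\lambda_k(u)=20\gamma\operatorname{clip}\big(40N(u-u_k)-1;0,1\big),$$
$$\phi_k(z,u)=\operatorname{clip}\big(\bar g(z);\,g_k(z)-\lambda_k(u),\,g_k(z)+\lambda_k(u)\big).$$
The average defining $\bar g$ is finite, so $\phi_k$ is piecewise linear. Conditions (G1) and (G2) hold with $\tau=800\gamma$.

By (P3), with probability at least $1-2Te^{-n/2}\ge0.9$, all $\|\zeta_k\|\le2$ and all $\|Z_j\|\le4$. On this event, (G3) and (G4) hold with $\Lambda=4$. The conditions of Lemma 6 hold once $C_2$, and then $C_*$, are large enough.

Suppose that the algorithm makes at most $\theta^2T/2$ evaluations. By (12), it suffices to derive a contradiction. Fix its random choices, and enforce its query budgets on all realizations of the instance.

*A reference run.* Maintain a subspace $\mathcal S\subseteq\mathbb R^T$, initially zero, with orthogonal projector $\Pi$. Let $s$ be the least index with $\Pi_{ss}\le\theta^2$. Before each query, disclose
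$$w_1,\dots,w_s,\qquad u_0,\dots,u_{s-1},\qquad\sum_kv_kb_k\quad(v\in\mathcal S).\tag{13}$$
Answer the queries as follows.

- A sample is answered using $H^s$, with $\phi_s$ replaced by $\bar g$. This function is determined by (13).
- A derivative-free evaluation is answered by $K^s(x)=\sum_kv_kb_k$. The coefficient vector $v$ is determined by $x$ and $w_1,\dots,w_s$. Add $v$ to $\mathcal S$.
- A first-order evaluation is answered using $K^s$. Since $q=1$, this function involves at most one key near the query. Add the corresponding coordinate vector to $\mathcal S$.

As $\mathcal S$ grows, the diagonal of $\Pi$ does not decrease, so neither does $s$. Since $\operatorname{tr}\Pi\le\theta^2T/2$, we always have $s\le T/2<T-1$.

Every disclosure is chosen using earlier disclosures only. Conditionally on (13), the directions $w_m$ with $m>s$ therefore remain independent and uniform. By induction over the disclosures, the Gaussian variables have the same conditional law as if the observed linear combinations had been fixed in advance.

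In particular, $u_s$ is conditionally Gaussian, with covariance a multiple of the identity. Disclosing all $u_k$ with $k\ne s$ can only reduce its variance. In each of the $n$ coordinates, the remaining observation is the $s$th column of $\Pi$ times that coordinate of $u_s$, plus noise of covariance $\theta^2\Pi/n$. The conditional variance is thus at least
$$\frac1{n(1+\Pi_{ss}/\theta^2)}\ge\frac1{2n}.\tag{14}$$

*Comparison with the true run.* Call a query or the output *bad* if its point $x$ reaches a node $m>s$. Call a sample at $(x,u)$ bad also if
$$\|u-u_s\|\le\tfrac1{10}\qquad\text{or}\qquad|g_s(z_{i(s+1)})-\bar g(z_{i(s+1)})|\ge20\gamma.$$
If neither inequality holds, then $\lambda_s=20\gamma$ and $\phi_s=\bar g$ near the query. By Lemma 4, the true and reference runs agree until the first bad query.

We bound the conditional probability of each bad event in the reference run.

- If $\nu_m(z)\ge1$, then $\|z-\lambda w_m\|<2\lambda/3$ for some $\lambda>0$. This forces $\langle z,w_m\rangle>\frac{\sqrt5}3\|z\|$. By (P1), the probability is at most $e^{-d/4}$ for each $m>s$.
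- By (14), the density of $u_s$ is at most $(n/\pi)^{n/2}$. A ball of radius $1/10$ therefore has probability at most $(2e/100)^{n/2}\le e^{-n}$.
- By (P2), the last event has probability at most $Ce^{-c\gamma^2d}$.

The probability of any bad event is at most
$$(Q+T+1)\big(Te^{-d/4}+e^{-n}+Ce^{-c\gamma^2d}\big)\le0.1,$$
where we used $T\le B$, $\gamma^2d\ge cC_1\log(QB)$, and $n\ge C\Gamma$.

The true output consequently reaches node $T-1$ with probability at most $0.1$. This remains so after averaging over the algorithm's random choices. Lemma 6 and the assumed guarantee make the same probability at least $0.9\cdot\frac23$, a contradiction. □

Algorithm 1 takes $O(B^3)$ samples. For any budget $Q=B^{O(1)}$ that accommodates it, Theorems 4.1 and 5.1 differ by a factor $O(\sqrt{\log B})$.

When $n\ge C\log^2B$, the lower bound remains at least $c\sqrt{\omega AB}$ for budgets up to $\exp(cn/\log B)$. With $\exp(O(n\log B))$ samples, Theorem 4.2 applies instead.

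### 5.4 Algorithms that are given a formula for $h$

We now give the algorithm a *circuit* for $h$, built from rational affine maps and maxima. Equivalently, $h$ is an explicit ReLU network. The algorithm is a randomized Turing machine, and an evaluation returns $F$ and $\nabla F$ at a rational point to any requested number of bits.

We use the theorem of Valiant and Vazirani [23]. It gives a randomized polynomial-time transformation of CNF formulas that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. The last part of the proof adapts an advice argument from student–teacher computations [18].

**Theorem 5.2.** *Let $a,\eta>0$. Suppose that an algorithm has the following properties for all rational $\delta,\epsilon\in(0,1)$ and all instances of Assumption 1 in which $L_h=L_F=L_{\nabla F}=\Delta=1$ and $h$ is given by a circuit:*

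1. *It runs in time polynomial in the input length, $n$, $p$, $1/\delta$, and $1/\epsilon$.*
2. *It makes at most $a\,((n+p)/\epsilon)^a\,\delta^{-1/2+\eta}$ first-order evaluations.*
3. *It returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$.*

*Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof. Parameters.* Fix an integer $t\ge2$ with $2t\eta>3a$, and let $d$ be a large power of four. Take $N=\|\cdot\|_\infty$ and
$$q=d'=1,\qquad p'=d,\qquad\kappa=\Lambda=\sqrt d,\qquad\tau=40,$$
$$\epsilon=1/d,\qquad\delta=d^{-2t},\qquad\ell=d^{t+1/2},\qquad T=d^t/256.$$
Then $A=d^2$ and $B=d^{2t+1}$, and the conditions of Lemma 6 hold for large $d$. Also, $n+p\le d^2$. The algorithm thus makes at most $a\,d^{3a+t-2t\eta}<T-1$ evaluations.

*The instance.* Let $\mathcal F_d$ be the set of uniquely satisfiable CNF formulas with $d$ variables and length at most $d^2$. Given $\Phi_1,\dots,\Phi_{T-1}\in\mathcal F_d$, let $w_m\in\{\pm1\}^d$ be the solution of $\Phi_m$. Put $b_{T-1}=0$ and, for $k\le T-2$,
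$$b_k=w_{k+1},\qquad\phi_k(z,u)=\|z-20\operatorname{clip}(2u;-1,1)\|_\infty,$$
with coordinatewise clipping. Conditions (G1)–(G4) hold.

A circuit for $h$ can be built without knowing the solutions. Direct maximization gives
$$\nu_m(z)=2\min_j(w_m)_jz_j-\max_j(w_m)_jz_j,$$
where $j$ now indexes the coordinates of $z$. In particular, $\nu_m(z)>0$ implies $\operatorname{sign}z=w_m$.

Give each positive literal the value $z_j$ and each negative literal the value $-z_j$. Let $\chi_m(z)$ be the minimum, over the clauses of $\Phi_m$, of the largest literal value in the clause. Since $w_m$ satisfies $\Phi_m$, we have $\chi_m(z)\ge\min_j(w_m)_jz_j$.

If $\chi_m(z)>0$, the signs of the coordinates with $|z_j|\ge\chi_m(z)$ already satisfy $\Phi_m$. By uniqueness, this partial assignment is complete and equals $w_m$. Thus equality holds in this case, and
$$\nu_m(z)_+=\big(2\chi_m(z)_+-\|z\|_\infty\big)_+.$$
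The recursion (6) uses $\nu_m$ only through its positive part. It therefore yields a circuit for $h$ in time polynomial in $d$.

*Simulating $F$.* Given a query $x$ and a leaf $k\le T-2$, test whether $\operatorname{sign}z_{i(m)}$ satisfies $\Phi_m$ for every node with $k\in I_m^+$.

If a test fails, $\beta_k$ vanishes near $x$ by Lemma 4. Otherwise the box $\mathcal X_k$ is known, and $\beta_k(x)$ and $\nabla\beta_k(x)$ can be computed exactly in rational arithmetic. If $\beta_k(x)>0$, the simulator *requests* $w_{k+1}$. If $\beta_k(x)=0$, its gradient also vanishes and no key is needed.

Each evaluation causes at most one request. For $m\ge1$, a request for $w_{m+1}$ occurs only when $w_m$ is the sign vector of a block of the query. By Lemma 6, a successful output displays $w_{T-1}$ in the same way.

Fewer than $T-1$ requests are made. Let $m$ be the largest index for which $w_m$ is never requested. Either $m=T-1$ or $w_{m+1}$ is requested. Hence *every successful run displays a solution that it never requests*.

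*Circuits for satisfiability.* Fix any distribution on $\mathcal F_d$. Given a formula drawn from it, place that formula at a uniformly random position among $1,\dots,T-1$. Fill the other positions with independent draws, supplied together with their solutions.

Run the simulation, stopping if the missing solution is requested, and test every displayed sign vector on the given formula. The position is independent of the resulting tuple. The formula is therefore solved with probability at least $2/(3T)$.

Fixing the random choices, the other formulas, and their solutions gives a Boolean circuit of size polynomial in $d$ with at least this success probability. Apply this repeatedly to the uniform distribution on the formulas not yet solved. Since $|\mathcal F_d|\le2^{d^2+1}$, a collection of $O(Td^2)$ such circuits solves all of $\mathcal F_d$.

Padding with unit clauses on new variables places every uniquely satisfiable formula in some $\mathcal F_d$, with $d$ polynomial in its length. The Valiant–Vazirani transformation now gives randomized polynomial-size circuits for satisfiability. Amplifying their success probability and fixing their random bits proves $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

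Some complexity hypothesis is necessary here. When $h$ is a circuit, each subproblem of Algorithm 2 is an approximate minimization over a grid whose points have polynomially many bits. If $\mathrm P=\mathrm{NP}$, binary search solves it in polynomial time, and the doubly logarithmic bound is attained efficiently.

## 6 Discussion

The results identify what the nonconvexity of $h$ costs. With unlimited computation, $O(\epsilon^{-2}+\log\log\delta^{-1})$ models of $F$ contain enough information, whether or not $h$ is convex. With limited computation, that information can be hard to extract, and further evaluations of $F$ are needed as hints. In the range covered here, the cost is a factor $\delta^{-1/2}$ in the evaluation bound, and random sampling of manifolds attains it.

Several questions remain. We have not determined the complexity when $\delta$ exceeds the threshold in Assumption 2, or when $p$ is much smaller than $n$. Theorem 5.2 concerns the exponent of $\delta$ and not that of $n$. Its circuits grow with $1/\delta$, so it does not exclude evaluation bounds that depend on the size of the circuit. Special outer functions, such as the censored $\ell_1$ loss used in [13], may also be easier.

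Finally, Algorithm 1 is not the trust-region method of [13], for which we prove no rate. It uses the problem constants and has not been tested numerically. An adaptive version based on interpolation models [8] would be of practical interest.
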